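# A Consistency Threshold for Leave-One-Out Tuning of Gaussian Kernel Ridge Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gaussian kernel ridge regression in $\mathbb R^d$ when the bandwidth and the ridge parameter are chosen by minimizing the leave-one-out error. This criterion is unbiased for each fixed choice, but to our knowledge it has remained open whether its minimizer is universally consistent. We show that it is not. Adding an arbitrarily small fraction of outliers to a regular noisy distribution lets the bandwidth cancel all leave-one-out residuals at once, for infinitely many sample sizes. The selected predictor is then wrong on nearly all of the original support. We also determine how much regularization prevents this. If the ridge parameter is kept above $\exp(-n^a)$, the method is universally consistent for $a<1/(2d+1)$ and is not for $a>2/d$. In contrast, data splitting over the same candidates is universally consistent for every $a$.

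## 1 Introduction

Choosing hyperparameters from data is a basic step in nonparametric learning, and leave-one-out cross-validation (Allen, 1974; Stone, 1974) is among the oldest ways to do it. In this paper, we study this method for kernel ridge regression with the Gaussian kernel. Given $n$ independent observations, the goal is to select a bandwidth and a ridge parameter so that the risk approaches the Bayes risk for every distribution. This property is called universal consistency.

For kernel ridge regression, all leave-one-out residuals can be read off a single matrix inverse. Minimizing their mean square is therefore standard in Gaussian process regression (Rasmussen and Williams, 2006), radial basis function approximation (Rippa, 1999) and least-squares classification (Cawley and Talbot, 2010). With only two parameters and a growing sample, there seems to be little room to overfit.

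A small example shows the danger. Take two observations that are close relative to the bandwidth. If either is deleted, it is predicted from the other label and a slope supplied by the remaining data. A tight pair of distant outliers supplies a slope that varies over many orders of magnitude with the bandwidth. When this slope matches the one between the two labels, both residuals nearly vanish. We show that one equation can likewise control all $n$ residuals.

### 1.1 Our Contributions

We let the search range over all bandwidths and all ridge parameters above a floor $\lambda_n\ge0$. Our results place the critical floor at $\exp(-n^{\Theta(1/d)})$.

1. We prove that leave-one-out tuning is **not universally consistent**, either with no floor or with the floor $\exp(-n^a)$ for $a>2/d$ (Theorem 2). The counterexample is a single distribution with a density and bounded labels.
2. We prove a distribution-free oracle inequality that gives **universal consistency for $a<1/(2d+1)$** (Theorem 1). It covers ridge parameters far below those for which the estimator is uniformly stable.
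3. We show that **data splitting is universally consistent for every $a$** (Proposition 2). The failure is thus not explained by the size of the candidate family.

### 1.2 Related Work

Li (1986, 1987) proves asymptotic optimality of cross-validation and its generalized version for linear smoothers, with a fixed design and under conditions on the smoothing matrices. Patil et al. (2021) prove uniform consistency over the penalty for linear ridge regression in a proportional random-matrix model. Distribution-free leave-one-out bounds for kernel methods follow from stability (Bousquet and Elisseeff, 2002; Zhang, 2003). They concern fixed hyperparameters and deteriorate as the ridge parameter vanishes. The standard guarantees for tuning both Gaussian parameters use a separate validation sample (Steinwart and Christmann, 2008; Eberts and Steinwart, 2013).

For local averaging, Devroye, Györfi and Lugosi (1996, Chapter 25) raise the corresponding question about the kernel classification rule. Azadkia (2019) proves an oracle inequality for choosing the number of nearest neighbors.

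On the negative side, Cawley and Talbot (2010) document overfitting of the leave-one-out criterion experimentally. Wahba and Wang (1995) study the finite-sample probability that generalized cross-validation selects no smoothing. Other failures concern likelihood cross-validation for densities (Schuster and Gregory, 1981), identification of a linear model (Shao, 1993), or error estimation for a fixed algorithm (Kearns and Ron, 1999; Nachum et al., 2026). None of these gives inconsistent prediction for the procedure studied here.

Our proofs adapt two known ideas. The first is that wide Gaussian kernels behave like polynomial models (Driscoll and Fornberg, 2002; Barthelmé and Usevich, 2021; Barthelmé et al., 2023). The second is the exponential conjugation of Combes and Thomas (1973).

### 1.3 Paper Organization

Section 2 fixes the notation and the model, and Section 3 describes the tuning procedure. Section 4 outlines the arguments and states the results. All proofs are in the appendix.

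## 2 Notation and Problem Setup

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\preceq$ for the positive semidefinite order, and $e_i$ for the standard basis vectors. The first coordinate of $x\in\mathbb R^d$ is $x^{(1)}$, and $x^\alpha$ is the monomial with multi-index $\alpha$. Positive constants $c,C$ depend only on $d$ and may change between occurrences. Clipping is denoted by $T(u)=\max\{-1,\min\{1,u\}\}$.

### 2.2 Problem Setup

We observe independent copies $(x_1,y_1),\dots,(x_n,y_n)$ of $(X,Y)\in\mathbb R^d\times[-1,1]$. Let $K_h(x,x')=\exp(-\|x-x'\|^2/2h^2)$, and let $\mathcal H_h$ be its reproducing kernel Hilbert space. For $\theta=(h,\lambda)\in(0,\infty)^2$, define

$$f_\theta=\arg\min_{f\in\mathcal H_h}\ \sum_{i=1}^n(y_i-f(x_i))^2+\lambda\|f\|_{\mathcal H_h}^2 .$$

Its risk, conditional on the sample, is $\mathcal R_n(\theta)=\mathbb E_{X,Y}(Y-Tf_\theta(X))^2$. Because predictions are clipped, a large risk cannot come from rare extreme errors. We write $f^*(x)=\mathbb E[Y\mid X=x]$ and $\mathcal R^*=\mathbb E(Y-f^*(X))^2$. A selection $\hat\theta$ is *universally consistent* if $\mathbb E\mathcal R_n(\hat\theta)\to\mathcal R^*$ for every law of $(X,Y)$.

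## 3 Leave-One-Out Tuning Formulation

Let $f_\theta^{-i}$ be the fit without observation $i$, and let $r_i=y_i-f^{-i}_\theta(x_i)$ be its leave-one-out residual. The criterion is

$$\mathrm{CV}(\theta)=\frac1n\sum_{i=1}^n\big(y_i-Tf_\theta^{-i}(x_i)\big)^2 .$$

For each fixed $\theta$, we have $\mathbb E\,\mathrm{CV}(\theta)=\mathbb E\mathcal R_{n-1}(\theta)$.

> **Algorithm 1: Leave-one-out tuning**
>
> **Input:** the sample and a floor $\lambda_n\in[0,1]$.
>
> 1. Set $\Theta(\lambda_n)=\{(h,\lambda)\in(0,\infty)^2:\lambda\ge\lambda_n\}$.
> 2. Choose any measurable $\hat\theta\in\Theta(\lambda_n)$ with $\mathrm{CV}(\hat\theta)\le\inf_{\Theta(\lambda_n)}\mathrm{CV}+n^{-\log n}$.
> 3. Return $Tf_{\hat\theta}$.

The tolerance is included because the infimum need not be attained.

Let $\mathbf K_h$ be the kernel matrix, $\mathbf A=(\mathbf K_h+\lambda\mathbf I)^{-1}$ and $\kappa(x)=(K_h(x,x_i))_i$, so that $f_\theta(x)=\kappa(x)^\top\mathbf Ay$. Replacing $y_i$ by $f^{-i}_\theta(x_i)$ turns $f_\theta$ into $f_\theta^{-i}$. This gives the classical identities (Craven and Wahba, 1979)

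$$f_\theta(x)-f_\theta^{-i}(x)=(\mathbf A\kappa(x))_i\,r_i,\qquad y_i-f_\theta(x_i)=\lambda A_{ii}\,r_i,\qquad r_i=\frac{(\mathbf Ay)_i}{A_{ii}}. \tag{1}$$

Since $\lambda/(1+\lambda)\le\lambda A_{ii}\le1$, the value $f_\theta(x_i)$ lies between $y_i$ and $f_\theta^{-i}(x_i)$. Hence

$$\big(y_i-Tf_\theta(x_i)\big)^2\le\big(y_i-Tf^{-i}_\theta(x_i)\big)^2. \tag{2}$$

## 4 Main Results

We first outline the two arguments. The positive one rests on the fact that a very small floor already makes the estimator local. In Lemmas 1 and 2, $L\ge1$ and we are given $N\le e^L$ arbitrary points with labels in $[-1,1]$.

**Lemma 1.** *There is a constant $C_0=C_0(d)$ such that, for every $\theta\in\Theta(e^{-L})$ and every $x$, deleting any set of points at distance at least $C_0hL^{3/2}$ from $x$ changes $f_\theta(x)$ by at most $e^{-L}$.*

We divide space into cubes of this size. Cubes with few points contribute nearly independent terms to the criterion. In cubes with many points, the fit has too few degrees of freedom to overfit, and (2) applies. The next lemma makes these statements uniform in $\theta$.

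**Lemma 2.** *The following hold as $\theta$ ranges over $\Theta(e^{-L})$. The lists in (a) and (b) depend only on $L$ and the locations of the points.*

*(a) There is a list of at most $e^{CL}$ parameters in $\Theta(e^{-L})$ such that each $\theta$ is matched by one of them to within $C/N$, in the predictions at all $N$ points and from all training subsets.*

*(b) There is a list of at most $(NL)^C$ positive definite matrices such that, for each $\theta$, a positive multiple of $\mathbf K_h+\lambda\mathbf I$ lies between $\mathbf M/2$ and $2\mathbf M$ for some listed $\mathbf M$.*

*(c) For a fixed training subset, the vectors of clipped predictions at the $N$ points are covered by $(NL)^C$ balls of radius $C/N$ in the maximum norm.*

The negative argument uses the following outliers. For a large integer $k$, put

$$m=\binom{k-1+d}{d}+1,\quad n_k=m+4,\quad R=e^{k\log^2k},\quad \epsilon=R^{-3k},\quad \zeta=R^{-15k}.$$

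Thus $m$ exceeds by one the dimension of the polynomials of degree less than $k$. Define three laws, each with $X$ and $Y$ independent:

- Under $\nu_k^0$, $X$ is uniform on $[0,k^{-k}]^d$ and $Y$ is uniform on $[-\frac12,\frac12]$.
- Under $\nu^1_k$ and $\nu_k^2$, $X$ is uniform on $Re_1+[0,\zeta]^d$ and on $(R+\epsilon)e_1+[0,\zeta]^d$, respectively. In both, $Y$ is uniform on the $\zeta$-neighborhood of $\{-\frac14,\frac14\}$.

**Definition 1.** A law is *$k$-regular* if $X$ has a density at most $k$ supported in $[-k,k]^d$, and $Y$ has a conditional density at most $k$ supported in $[-\frac12,\frac12]$. A *$k$-sample* consists of $n=n_k$ independent observations: $n-6$ from a $k$-regular law and two from each of $\nu_k^0,\nu_k^1,\nu_k^2$.

In the next two lemmas, $o(1)$ refers to $k\to\infty$, uniformly over $k$-regular laws.

**Lemma 3.** *For a $k$-sample, with probability at least $1/16-o(1)$, there is an $h$ such that $\max_i|r_i|\le R^{-1/2}$ at $\theta=(h,R^{-7k})$.*

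This makes the criterion nearly zero. It remains to show that every parameter with such a small criterion predicts badly.

**Lemma 4.** *For a $k$-sample, with probability $1-o(1)$, every $\theta\in(0,\infty)^2$ with $\mathrm{CV}(\theta)\le2n^{-\log n}$ satisfies*
$$\operatorname{vol}\{x\in[-1,1]^d:|f_\theta(x)|<1\}\le Ck^{-c}.$$

### 4.1 Estimation error

**Theorem 1 (Consistency above the threshold).** *Let $n\ge2$, $\lambda_n>0$ and $L=\max\{\log(1/\lambda_n),\log 2n\}$. For every distribution,*

$$\mathbb E\sup_{\theta\in\Theta(\lambda_n)}\big(\mathcal R_n(\theta)-\mathrm{CV}(\theta)\big)\le C\Big(\frac{L^{2d+1}\log n}{n}\Big)^{1/4}. \tag{3}$$

*Consequently, Algorithm 1 satisfies*

$$\mathbb E\mathcal R_n(\hat\theta)\le\inf_{\theta\in\Theta(\lambda_n)}\mathbb E\mathcal R_{n-1}(\theta)+C\Big(\frac{L^{2d+1}\log n}{n}\Big)^{1/4}. \tag{4}$$

*It is universally consistent if $\lambda_n\ge\exp(-n^a)$ for some $a<1/(2d+1)$.*

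For any polynomially small floor, the remainder is $n^{-1/4}$ up to logarithmic factors.

### 4.2 Inconsistency with outliers

**Theorem 2 (Inconsistency below the threshold).** *Let $P$ be any law under which $X$ has a bounded density on $[-1,1]^d$ and $Y$ has a uniformly bounded conditional density on $[-\frac12,\frac12]$. For every $\eta\in(0,0.1]$, there is a law $P'=(1-w)P+w\nu$, with $w\le\eta$ and $\nu$ absolutely continuous, with the following property.*

*Suppose that $0\le\lambda_n\le\exp(-n^a)$ for some $a>2/d$. Under $P'$, the event*

$$\mathrm{CV}(\hat\theta)\le2n^{-\log n}\qquad\text{and}\qquad\mathcal R_n(\hat\theta)\ge\mathcal R^*+\tfrac15 \tag{5}$$

*has probability at least $10^{-4}$ for infinitely many $n$. It also occurs infinitely often almost surely.*

**Remark 1.** The consistency and inconsistency statements also hold for the unclipped criterion $n^{-1}\sum_ir_i^2$. It is at least $\mathrm{CV}$, and the upper bounds on the criterion used for these statements are proved in unclipped form.

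**Remark 2.** The exponents in the two theorems differ by a factor of at most six, and we do not resolve the range between them. Theorem 2 concerns a sparse sequence of sample sizes and does not assert failure at every large $n$.

### 4.3 Extension to coarse minimization

On the real line, the failure does not depend on minimizing to high precision.

**Proposition 1.** *Let $d=1$ and $0\le\lambda_n\le\exp(-n^a)$ with $a>2$. There is a distribution for which every selection that minimizes $\mathrm{CV}$ over $\Theta(\lambda_n)$ to within $5\cdot10^{-5}$ is inconsistent.*

### 4.4 Comparison with data splitting

**Proposition 2.** *Train on the first $\lfloor n/2\rfloor$ observations. Choose $\tilde\theta\in\Theta(\lambda_n)$ to minimize the mean clipped squared error on the rest, to within $1/n$. With $L$ as in Theorem 1,*

$$\mathbb E\mathcal R_{\lfloor n/2\rfloor}(\tilde\theta)\le\inf_{\theta\in\Theta(\lambda_n)}\mathbb E\mathcal R_{\lfloor n/2\rfloor}(\theta)+C\sqrt{\frac{\log(nL)}{n}} .$$

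*This rule is universally consistent whenever $\log L=o(n)$, and in particular for $\lambda_n=\exp(-n^a)$ with any $a$.*

## References

- D. Allen (1974). The relationship between variable selection and data augmentation and a method for prediction. *Technometrics* 16.
- M. Azadkia (2019). Optimal choice of $k$ for $k$-nearest neighbor regression. arXiv:1909.05495.
- S. Barthelmé, P.-O. Amblard, N. Tremblay and K. Usevich (2023). Gaussian process regression in the flat limit. *Ann. Statist.* 51.
- S. Barthelmé and K. Usevich (2021). Spectral properties of kernel matrices in the flat limit. *SIAM J. Matrix Anal. Appl.* 42.
- O. Bousquet and A. Elisseeff (2002). Stability and generalization. *JMLR* 2.
- Yu. Brudnyi and M. Ganzburg (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.* 7.
- G. Cawley and N. Talbot (2010). On over-fitting in model selection and subsequent selection bias in performance evaluation. *JMLR* 11.
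- J.-M. Combes and L. Thomas (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.* 34.
- P. Craven and G. Wahba (1979). Smoothing noisy data with spline functions. *Numer. Math.* 31.
- L. Devroye, L. Györfi and G. Lugosi (1996). *A Probabilistic Theory of Pattern Recognition.* Springer.
- T. Driscoll and B. Fornberg (2002). Interpolation in the limit of increasingly flat radial basis functions. *Comput. Math. Appl.* 43.
- M. Eberts and I. Steinwart (2013). Optimal regression rates for SVMs using Gaussian kernels. *Electron. J. Stat.* 7.
- M. Kearns and D. Ron (1999). Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. *Neural Comput.* 11.
- K.-C. Li (1986). Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing. *Ann. Statist.* 14.
- K.-C. Li (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. *Ann. Statist.* 15.
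- I. Nachum, R. Urbanke and T. Weinberger (2026). Minimax limits of $k$-fold cross-validation via majority. arXiv:2605.25859.
- P. Patil, Y. Wei, A. Rinaldo and R. Tibshirani (2021). Uniform consistency of cross-validation estimators for high-dimensional ridge regression. *AISTATS.*
- C. Rasmussen and C. Williams (2006). *Gaussian Processes for Machine Learning.* MIT Press.
- S. Rippa (1999). An algorithm for selecting a good value for the parameter $c$ in radial basis function interpolation. *Adv. Comput. Math.* 11.
- E. Schuster and G. Gregory (1981). On the nonconsistency of maximum likelihood nonparametric density estimators. *Proc. 13th Symposium on the Interface.*
- J. Shao (1993). Linear model selection by cross-validation. *JASA* 88.
- I. Steinwart and A. Christmann (2008). *Support Vector Machines.* Springer.
- M. Stone (1974). Cross-validatory choice and assessment of statistical predictions. *J. R. Stat. Soc. B* 36.
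- G. Wahba and Y. Wang (1995). Behavior near zero of the distribution of GCV smoothing parameter estimates. *Statist. Probab. Lett.* 25.
- H. Warren (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. AMS* 133.
- T. Zhang (2003). Leave-one-out bounds for kernel methods. *Neural Comput.* 15.

# Supplementary Material

## A Background on Gaussian Kernels and Polynomials

**(F1) Gaussian features.** We have $K_h(x,x')=\sum_\alpha\psi_\alpha(x)\psi_\alpha(x')$, where
$$\psi_\alpha(x)=e^{-\|x\|^2/2h^2}\frac{x^\alpha}{h^{|\alpha|}\sqrt{\alpha!}}.$$
The $\psi_\alpha$ form an orthonormal basis of $\mathcal H_h$, and $\mathcal H_h$ is dense in $L^2(\mu)$ for every probability measure $\mu$ (Steinwart and Christmann, 2008, Chapter 4). At distinct points, the least squared norm of an interpolant of $y$ is $y^\top\mathbf K_h^{-1}y$. This is at least $\|f_\theta\|^2_{\mathcal H_h}$.

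**(F2) Taylor approximation.** By the reproducing property, a $j$-th directional derivative of $f\in\mathcal H_h$ is at most $\|f\|_{\mathcal H_h}h^{-j}\sqrt{(2j-1)!!}$ in absolute value. The Taylor polynomial of degree $j-1$ at $x_0$ therefore has error at most
$$\|f\|_{\mathcal H_h}\,\frac{(\sqrt2\,\|x-x_0\|/h)^j}{\sqrt{j!}}.$$

**(F3) Polynomial inequalities.** Let $p$ have degree at most $j$. For a cube $Q$ and a measurable $E\subset Q$ of positive volume, Brudnyi and Ganzburg (1973) show that
$$\sup_Q|p|\le\Big(\frac{4d\operatorname{vol}Q}{\operatorname{vol}E}\Big)^j\sup_E|p|.$$
On $Q=[-1,1]^d$, Markov's inequality bounds each first partial derivative by $j^2\sup_Q|p|$. By iteration, each coefficient of $p$ is at most $j^{2j}\sup_Q|p|$.

**(F4) Counting.** Any $M$ polynomials of degree at most $j$ in two real variables have at most $(CMj)^2$ sign patterns (Warren, 1968). By Sauer's lemma, a linear function space of dimension $V$ realizes at most $(M+1)^V$ outcomes of $M$ comparisons of the form $f(x)\ge t$.

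**(F5) Perturbation.** Let $\mathbf M,\mathbf M'\succeq e^{-L}\mathbf I$ have size at most $N$, and let $\kappa,\kappa',y,y'$ have entries in $[-1,1]$. If corresponding entries differ by at most $\rho$, the resolvent identity gives
$$|\kappa^\top\mathbf M^{-1}y-\kappa'^\top\mathbf M'^{-1}y'|\le3N^2e^{2L}\rho.$$

## B Proof of Lemma 1

**Lemma 5.** *Let $N\le e^L$, $\lambda\ge e^{-L}$, $\mathbf K=\mathbf K_h$ and $\mathbf M=\mathbf K+\lambda\mathbf I$. For a sufficiently small $c$, we have $\|\mathbf M^{-1/2}(\mathbf K'-\mathbf K)\mathbf M^{-1/2}\|\le1/4$ in both of the following cases:*

*(i) $K'_{jl}=K_{jl}\,e^{\langle\xi,x_j-x_l\rangle/h}$, where $\xi\in\mathbb R^d$ and $\|\xi\|\le c/\sqrt L$;*

*(ii) $K'_{jl}=K_{jl}^{1+z}$, where $z\in\mathbb C$ and $|z|\le c/L$.*

*Proof.* Rescale so that $h=1$, and let $\omega$ be a standard Gaussian vector. Then $K_{jl}=\mathbb Ee^{\mathrm i\langle\omega,x_j-x_l\rangle}$ and $K'_{jl}-K_{jl}=\mathbb E\,\varphi(\omega)e^{\mathrm i\langle\omega,x_j-x_l\rangle}$, where, respectively,

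$$\varphi(\omega)=e^{\|\xi\|^2/2-\mathrm i\langle\omega,\xi\rangle}-1,\qquad\varphi(\omega)=(1+z)^{-d/2}\exp\Big(\frac{z\|\omega\|^2}{2(1+z)}\Big)-1 .$$

For small $c$, both satisfy $|\varphi|\le3e^{\|\omega\|^2/4}$. Choose $C$ so that $\mathbb E|\varphi|\mathbf 1\{\|\omega\|^2>CL\}\le e^{-2L}/8$. Then decrease $c$ so that $|\varphi|\le1/8$ when $\|\omega\|^2\le CL$.

For $u\in\mathbb C^N$, let $\hat u(\omega)=\sum_ju_je^{-\mathrm i\langle\omega,x_j\rangle}$. Then $\mathbb E|\hat u|^2=u^*\mathbf Ku$ and $|\hat u|^2\le N\|u\|^2$. Splitting the expectation at $\|\omega\|^2=CL$ gives

$$|u^*(\mathbf K'-\mathbf K)v|\le\mathbb E|\varphi\hat u\hat v|\le\tfrac18\sqrt{(u^*\mathbf Ku)(v^*\mathbf Kv)}+\tfrac18Ne^{-2L}\|u\|\|v\|.$$

Since $Ne^{-2L}\le\lambda$, this is at most $\frac14\sqrt{(u^*\mathbf Mu)(v^*\mathbf Mv)}$. ∎

*Proof of Lemma 1.* In case (i), $\mathbf K'+\lambda\mathbf I$ is the conjugate of $\mathbf M$ by $\operatorname{diag}(e^{\langle\xi,x_j\rangle/h})$. By Lemma 5, its inverse has norm at most $2e^L$. Taking $\xi$ parallel to $x_j-x_l$ yields
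$$|A_{jl}|\le2e^L\exp\Big(-\frac{c\|x_j-x_l\|}{h\sqrt L}\Big).$$
We may assume $c\le1$. The triangle inequality and $\sup_te^{t-t^2/2}<2$ then give
$$|(\mathbf A\kappa(x))_j|\le4Ne^L\exp\Big(-\frac{c\|x-x_j\|}{h\sqrt L}\Big).$$
Also, $|r_j|\le1+Ne^L$. These bounds hold for every subset of the data. Deleting the points one at a time and using (1), the total change is at most $8N^3e^{2L}e^{-cC_0L}$. This is at most $e^{-L}$ for large $C_0$. ∎

## C Proof of Lemma 2

Let $I$ be the union of the intervals $[e^{-10L}\|x_i-x_j\|,\ e^{10L}\|x_i-x_j\|]$ over pairs with $x_i\ne x_j$. If there are no such pairs, let $I=\{1\}$.

Replacing $h\notin I$ by a nearest point of $I$ changes each kernel value by at most $e^{-10L}$. Indeed, the old and new values are both within $e^{-10L}$ of $0$, or both within $e^{-10L}$ of $1$. By (F5), predictions change by at most $C/N$. If $\lambda\ge N^2$, all predictions are at most $1/N$ in absolute value, and $\mathbf I\preceq(\mathbf K_h+\lambda\mathbf I)/\lambda\preceq2\mathbf I$. We may therefore restrict to $I\times[e^{-L},N^2]$.

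**(a)** Kernel values are 1-Lipschitz in $\log h$. Use grids of mesh $e^{-10L}$ in $\log h$ and in $\lambda$, and apply (F5).

**(b)** Cover $I\times[e^{-L},N^2]$ by $CN^2L^3$ boxes of the form

$$h^{-2}=h_0^{-2}(1+z),\qquad\lambda=\lambda_0(1+z'),\qquad|z|\le\frac c{2L},\quad|z'|\le\frac18,$$

with $\lambda_0\ge e^{-L}$. By Lemma 5(ii), the relative perturbation of $\mathbf M_0=\mathbf K_{h_0}+\lambda_0\mathbf I$ within a box is at most $3/8$. Moving $h$ into $I$ adds at most $Ne^{-9L}\le1/8$. The list consists of the matrices $\mathbf M_0$ and $\mathbf I$.

**(c)** For complex $|z|\le c/L$ and $|z'|\le1/4$, the relative perturbation is at most $1/2$. Each prediction is thus holomorphic in $(z,z')$ on this polydisc and bounded by $2Ne^L$. By Cauchy's estimates, on the box it is within $1/N$ of a polynomial of degree $CL$.

Round the clipped values of these polynomials down to multiples of $1/N$. The result is determined by $O(N^2)$ polynomial comparisons. By (F4), each box produces at most $(NL)^C$ rounded vectors. ∎

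## D Proof of Theorem 1

**Symmetrization.** By Jensen's inequality, we may replace $\mathcal R_n(\theta)$ in (3) by the error on $n$ new observations. Condition on the $N=2n$ pooled observations. The training set is $S=\{i:s_i=-1\}$, where $s\in\{\pm1\}^N$ is uniform subject to $\sum_is_i=0$.

Let $\ell_i$ be the clipped squared error at point $i$ of the fit on $S\setminus\{i\}$. The test error minus $\mathrm{CV}$ equals $n^{-1}\sum_is_i\ell_i$.

We work with independent signs, since conditioning on $\sum_is_i=0$ multiplies probabilities by at most $2n+1$. By Lemma 2(a), it suffices, up to an error $C/n$, to treat $e^{CL}$ parameters chosen independently of $s$. Fix one of them.

Partition $\mathbb R^d$ into cubes of side $C_0hL^{3/2}$. Call a cube *light* if it contains at most $b$ pooled points, and *heavy* otherwise.

**Light cubes.** For $x_i$ in a light cube $Q$, define $\tilde\ell_i$ like $\ell_i$, but train only on the block of $3^d$ cubes centered at $Q$. Lemma 1 gives $|\ell_i-\tilde\ell_i|\le4e^{-L}$.

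Put $U_Q=\sum_{x_i\in Q}s_i\tilde\ell_i$. It has mean zero because $\tilde\ell_i$ does not depend on $s_i$. If $Q$ contains $n_Q$ points, then $|U_Q|\le4n_Q$, and $\sum_{Q\text{ light}}n_Q^2\le2nb$.

Cubes whose indices agree modulo 3 have disjoint blocks, so their $U_Q$ are independent. Apply Hoeffding's inequality to each of the $3^d$ classes. For any prescribed constant $C'$, with probability at least $1-e^{-C'L}$,
$$\sum_{Q\text{ light}}U_Q\le C\sqrt{nbL}.$$

**Heavy cubes.** Let $f$ be the fit on all of $S$. By (2), $s_i\ell_i\le s_i(y_i-Tf(x_i))^2$ for every $i$. Comparison with the zero function gives $\|f\|_{\mathcal H_h}^2\le N/\lambda\le e^{2L}$.

There are at most $2n/b$ heavy cubes. Divide each into at most $CL^d$ cubes of side at most $h\sqrt L$. On each smaller cube, (F2) approximates $f$ to within $1/n$ by a polynomial of degree $CL$. These piecewise polynomials form a linear space that does not depend on $s$ and has dimension $V\le CnL^{2d}/b$.

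By (F4), their clipped values, rounded down to multiples of $1/n$, give at most $(Cn^2)^V$ vectors. Hoeffding's inequality and a union bound show that the heavy cubes contribute at most $C\sqrt{n(V\log n+L)}$, with probability at least $1-e^{-C'L}$.

**Conclusion.** Take $C'$ large and $b=\lceil(nL^{2d-1}\log n)^{1/2}\rceil$. After the union bound over parameters and the conditioning, with probability at least $1-1/n$,

$$\sup_\theta\frac1n\sum_is_i\ell_i\le C\sqrt{\frac{bL}n}+C\sqrt{\frac{L^{2d}\log n}b}\le C\Big(\frac{L^{2d+1}\log n}n\Big)^{1/4}.$$

The losses are bounded, so (3) follows. Inequality (4) follows from (3), the definition of $\hat\theta$, and unbiasedness.

For consistency, take $h=1$ and $\lambda=\sqrt n$. By (1), $|r_i|\le(1+1/\lambda)|y_i-f_\theta(x_i)|$. Comparing $f_\theta$ with any $g\in\mathcal H_1$ gives

$$\mathbb E\mathcal R_{n-1}(\theta)\le\mathbb E\,\frac1n\sum_ir_i^2\le(1+n^{-1/2})^2\Big(\mathbb E(Y-g(X))^2+\frac{\|g\|_{\mathcal H_1}^2}{\sqrt n}\Big).$$

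By the density statement in (F1), the infimum in (4) tends to $\mathcal R^*$. ∎

## E Proof of Lemma 3

Call the four points from $\nu_k^1$ and $\nu_k^2$ *far*. Call the others, $x_1,\dots,x_m$, *near*. Subscripts $F$ and $B$ denote the far and near blocks, respectively. We use throughout that $n\le k^C$ and $k^{Ck}=R^{o(1)}$.

**Step 1: polynomial interpolation on the near points.** List the monomials of degree less than $k$, followed by $(x^{(1)})^k$. Let $\mathbf W$ be the $m\times m$ matrix of their values, with one row per near point. We claim that with probability $1-o(1)$, $\mathbf W$ is invertible and

$$\|\mathbf W^{-1}\|\le R^{o(1)},\qquad\min_i|v_i|\ge R^{-o(1)}, \tag{6}$$

where $v^\top$ is the last row of $\mathbf W^{-1}$.

Consider $m+1$ square interpolation systems: the full one, and the $m$ systems that omit one point and the last monomial. A *cardinal polynomial* equals $1$ at one point of a system and $0$ at the others.

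Fix a system and a point $x_j$ in it that was drawn from the regular law. Using only the other points, choose $p$ in the system's polynomial space that vanishes on them and has supremum norm $1$ on $[-k,k]^d$. By (F3), for large $C$,
$$\mathbb P\big(|p(x_j)|\le k^{-Ck}\big)\le4d(2k)^dk^{1-C}\le n^{-3}.$$
By a union bound, all these points have cardinal polynomials of norm at most $k^{Ck}$, in all systems.

With probability at least $1-2/k$, the two points from $\nu_k^0$ have first coordinates at least $k^{-k-1}$ apart. For either point, take the affine function of $x^{(1)}$ equal to $1$ there and $0$ at the other. Cancel its remaining values with the cardinal polynomials just found.

Thus all systems are invertible. By (F3), all their cardinal polynomials have coefficients at most $R^{o(1)}$. This proves the first bound in (6).

The vector $v$ annihilates the values of polynomials of degree less than $k$. Apply this to the cardinal polynomial of $x_j$ in the system omitting $x_i$. It gives $|v_j|\le R^{o(1)}|v_i|$. Since $\sum_jv_j(x_j^{(1)})^k=1$, the second bound follows.

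**Step 2: choosing the bandwidth.** Assume (6), and let $\sigma\in\{\pm1\}$ satisfy $\sigma v^\top y_B\ge0$. With probability $1/16$, independently of the near data, the far labels have signs $(\sigma,\sigma,-\sigma,-\sigma)$. Assume this as well.

Set $\lambda=R^{-7k}$. Move the far points to $z_1,z_1,z_2,z_2$, where $z_1=Re_1$ and $z_2=(R+\epsilon)e_1$. Replace their labels by $y_F=\frac\sigma4(1,1,-1,-1)^\top$. For $h\ge1$, (F5) shows that each residual changes by at most $Cn^2R^{14k}\zeta\le R^{-1}$. It therefore suffices to treat this configuration.

Write $\delta=1/h$ and $u=R/h$, and restrict $h$ by

$$R^{-2k-2}\le e^{-u^2/2}\le R^{-2k}. \tag{7}$$

Then $u\sim2k\log k$, $\delta=R^{-1+o(1)}$ and $\delta^k=R^{-k+o(1)}$. The vector $y_F$ is an eigenvector of $\mathbf K_{FF}+\lambda\mathbf I$ with eigenvalue
$$\mu=2\big(1-e^{-(\epsilon\delta)^2/2}\big)+\lambda\in\big[\tfrac12(\epsilon\delta)^2,\ 2(\epsilon\delta)^2\big].$$
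The fit on the far points alone is therefore $g(x)=\frac\sigma{2\mu}(K_h(x,z_1)-K_h(x,z_2))$. Expanding the exponentials gives

$$e^{\delta^2\|x\|^2/2}g(x)=\sum_{l\ge0}\beta_l(\delta x^{(1)})^l,\qquad\beta_l=\frac\sigma{2\mu\,l!}\int_u^{u+\epsilon\delta}(t^2-l)\,t^{l-1}e^{-t^2/2}\,dt .$$

Since $u^2\ge2k$, the coefficient $\beta_k$ has sign $\sigma$. Comparing integrands gives

$$|\beta_l|\le4\,k!\,(2u)^l\,|\beta_k|\qquad\text{for all }l. \tag{8}$$

Put $\gamma=\delta^k\beta_k$. It is continuous in $h$, and $|\gamma|=R^{2k+1+o(1)}e^{-u^2/2}$. Across (7), $|\gamma|$ thus passes from $R^{-1+o(1)}$ to $R^{1+o(1)}$, whereas $|v^\top y_B|\le R^{o(1)}$.

Choose $h$ with $\gamma=v^\top y_B$ if possible. Otherwise, by the intermediate value theorem, $|v^\top y_B|$ is below the value of $|\gamma|$ at the lower endpoint, and we choose that endpoint. In both cases,

$$|\gamma|\le R^{o(1)},\qquad|v^\top y_B-\gamma|\le R^{-1+o(1)}. \tag{9}$$

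**Step 3: residuals at the near points.** Let $\mathbf E=\mathbf K_{BF}(\mathbf K_{FF}+\lambda\mathbf I)^{-1}\mathbf K_{FB}$ and $\mathbf S=\mathbf K_{BB}+\lambda\mathbf I-\mathbf E$. Let $g_B$ be the vector of values of $g$ at the near points. Block inversion in (1) gives

$$r_i=\frac{e_i^\top\mathbf S^{-1}(y_B-g_B)}{e_i^\top\mathbf S^{-1}e_i}. \tag{10}$$

First, $\mathbf E$ is negligible. For a near point $x_i$, let $q_j=K_h(x_i,z_j)$. By (7), $q_1,q_2\le2R^{-2k}$ and $|q_1-q_2|\le4u\epsilon\delta R^{-2k}$. Hence
$$E_{ii}\le(q_1+q_2)^2+(q_1-q_2)^2/\mu\le R^{-4k+o(1)}.$$
As $\mathbf E\succeq0$, it follows that $\|\mathbf S-\mathbf K_{BB}\|\le R^{-4k+o(1)}$.

Write $\approx$ for equality up to an error of norm at most $R^{-1+o(1)}$. Define
$$\mathbf D=\operatorname{diag}\big(e^{-\delta^2\|x_i\|^2/2}\big),\qquad\mathbf J=\operatorname{diag}\big(\delta^{k-|\alpha|}\big),\qquad\boldsymbol\Gamma=\mathbf J\mathbf W^{-1}\mathbf D^{-1},$$
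where $\mathbf J$ is indexed by the listed monomials. The last diagonal entry of $\mathbf J$ is $1$, and the others are at most $\delta$. Therefore $\boldsymbol\Gamma\approx e_mv^\top$.

Let $\mathbf G=\delta^{-2k}\boldsymbol\Gamma\mathbf S\boldsymbol\Gamma^\top$ and $\mathbf x^\alpha=(x_i^\alpha)_{i\le m}$. By (F1),

$$\mathbf G\approx\sum_\alpha\frac{p_\alpha p_\alpha^\top}{\alpha!},\qquad p_\alpha=\delta^{|\alpha|-k}\mathbf J\mathbf W^{-1}\mathbf x^\alpha .$$

There are three kinds of terms:

- If $|\alpha|<k$, then $p_\alpha$ is the basis vector indexed by $\alpha$.
- If $|\alpha|=k$, then $p_\alpha\approx(v^\top\mathbf x^\alpha)e_m$.
- The terms with $|\alpha|>k$ have total norm at most $m\|\mathbf W^{-1}\|^2\sum_{j>k}\delta^{2(j-k)}(dk^2)^j\le R^{-2+o(1)}$.

Thus $\mathbf G\approx\mathbf G_0$ for a diagonal matrix $\mathbf G_0$ with entries between $1/k!$ and $R^{o(1)}$. For the last entry, the lower bound comes from the monomial $(x^{(1)})^k$. Consequently, $\mathbf G^{-1}\approx\mathbf G_0^{-1}$.

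Next, $\boldsymbol\Gamma g_B=\sum_l\delta^k\beta_l\,p_{(l,0,\dots,0)}$. By (8) and (9), the terms with $l>k$ sum to $\approx0$. The terms with $l<k$ have norm at most $R^{o(1)}$ and last coordinate zero. The term with $l=k$ is $\gamma e_m$. Using (9) once more,
$$\|\boldsymbol\Gamma(y_B-g_B)\|\le R^{o(1)},\qquad e_m^\top\boldsymbol\Gamma(y_B-g_B)\approx0 .$$

Substitute $\mathbf S^{-1}=\delta^{-2k}\boldsymbol\Gamma^\top\mathbf G^{-1}\boldsymbol\Gamma$ into (10) and cancel $\delta^{-2k}$. The numerator becomes $\approx v_i\,e_m^\top\mathbf G_0^{-1}\boldsymbol\Gamma(y_B-g_B)\approx0$. The denominator becomes $\approx v_i^2/(\mathbf G_0)_{mm}\ge R^{-o(1)}$. Hence $|r_i|\le R^{-1+o(1)}$ at every near point.

**Step 4: residuals at the far points.** Step 3 gives $\|(\mathbf Ay)_B\|\le R^{2k+o(1)}$ and $\|\mathbf K_{FB}\|\le R^{-2k+o(1)}$. In the identity
$$(\mathbf K_{FF}+\lambda\mathbf I)(\mathbf Ay)_F=y_F-\mathbf K_{FB}(\mathbf Ay)_B,$$
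the right side has equal entries at duplicate points. On that subspace, the smallest eigenvalue of $\mathbf K_{FF}+\lambda\mathbf I$ is $\mu$. Thus $\|(\mathbf Ay)_F\|\le R^{o(1)}/\mu\le R^{6k+2+o(1)}$.

If $i'$ duplicates $i$, then $e_i-e_{i'}$ is an eigenvector of $\mathbf A$ with eigenvalue $1/\lambda$, so $A_{ii}\ge1/(2\lambda)$. By (1), $|r_i|\le R^{-k+2+o(1)}$ at every far point. ∎

## F Proof of Lemma 4

With probability $1-o(1)$, the following hold: the bounds (6) are valid, the far points have first coordinates at least $\zeta/k$ apart, and the two labels from $\nu_k^0$ differ by at least $1/k$. We work on this event.

Let $\tau=(2n^{1-\log n})^{1/2}$, which is smaller than every power of $1/k$ for large $k$. Suppose $\mathrm{CV}(\theta)\le2n^{-\log n}$. Then every clipped residual is at most $\tau$. Since $|y_i|\le1/2$, no clipping occurs, and (1) gives

$$|y_i-f_\theta(x_i)|\le|r_i|\le\tau\qquad\text{for all }i. \tag{11}$$

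**Step 1: a bound valid for every ridge parameter.** Let $q$ be $(x^{(1)})^{k+1}$ minus its interpolant from the system $\mathbf W$. It vanishes on the near points and has coefficients at most $R^{o(1)}$. At each far point, it is at least $R^{k+1}-R^{k+o(1)}\ge1$.

Multiplying $q$ by suitable cubics in $x^{(1)}$ gives cardinal polynomials for the far points. Use these to cancel the far values of the near cardinal polynomials. All $n$ points then have cardinal polynomials of degree at most $k+4$, with coefficients at most $R^{Ck}$.

For any $b\in\mathbb R^n$, interpolate the values $b_ie^{\|x_i\|^2/2h^2}$ and multiply by $e^{-\|x\|^2/2h^2}$. For $h\ge1$, (F1) gives

$$(b^\top\mathbf K_h^{-1}b)^{1/2}\le R^{Ck}\,h^{k+4}\,e^{R^2/h^2}\,\|b\|. \tag{12}$$

Taking $h=R$ shows that $\mathbf K_R\succeq e^{-L}\mathbf I$, where we now set $L=Ck\log R$. For $h<R$, $\mathbf K_h$ is the entrywise product of $\mathbf K_R$ and another Gaussian kernel matrix. The Schur product theorem gives $\mathbf K_h\succeq e^{-L}\mathbf I$ for all $h\le R$.

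**Step 2: excluding $h\le h_*:=R/(10\sqrt L)$.** At these bandwidths, kernel values between near and far points are at most $e^{-12L}$. Set them to zero. By (F5) and (11), the residuals computed from the near points alone are at most $2\tau$. For $\mathbf A=(\mathbf K_{BB}+\lambda\mathbf I)^{-1}$, identity (1) then gives
$$y_B^\top\mathbf Ay_B\le\tau\operatorname{tr}\mathbf A\le n\tau\|\mathbf A\|.$$

By Step 1, replacing $\lambda$ with $\max\{\lambda,e^{-L}\}$ changes $\mathbf A$ by at most a factor of two in the semidefinite order. Hence some matrix $\mathbf M$ in the list of Lemma 2(b) satisfies $y_B^\top\mathbf M^{-1}y_B\le8n\tau\|\mathbf M^{-1}\|$. If $b_{\mathbf M}$ is a top unit eigenvector of $\mathbf M^{-1}$, then

$$|\langle y_B,b_{\mathbf M}\rangle|\le\sqrt{8n\tau}. \tag{13}$$

Given the locations, the list is fixed and the near labels are independent with densities at most $k$. Each $b_{\mathbf M}$ has a coordinate of size at least $n^{-1/2}$. The probability that (13) holds for some listed matrix is therefore at most
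$$(nL)^C\cdot2k\sqrt n\,\sqrt{8n\tau}=o(1).$$
Outside this event, every $\theta$ satisfying (11) has $h>h_*$.

**Step 3: the fit for $h>h_*$.** Here $h\ge\sqrt R$ and $e^{R^2/h^2}\le e^{100L}$. By (12) and (F1), $\|f_\theta\|_{\mathcal H_h}\le h^{Ck}$. By (F2), $f_\theta$ is within $h^{-2}\le1/R$ of a polynomial $p$ of degree at most $j=\lceil C'k\rceil$ on $[-1,1]^d$.

By (11), the values of $p$ at the two points from $\nu_k^0$ differ by at least $1/(2k)$. These points are within $dk^{-k}$ of each other in the $\ell_1$ norm. Markov's inequality gives
$$\sup_{[-1,1]^d}|p|\ge\frac{k^k}{2dkj^2}\ge2k^{k/2}.$$
By (F3), the subset of $[-1,1]^d$ where $|p|\le2$ has volume at most $4d\,2^dk^{-k/(2j)}\le Ck^{-c}$. Outside this set, $|f_\theta|\ge1$. ∎

## G Proof of Theorem 2

For a rapidly increasing sequence $\mathcal K=\{k_1<k_2<\cdots\}$, define

$$P'=(1-w)P+\sum_{k\in\mathcal K}\frac{\nu_k^0+\nu_k^1+\nu_k^2}{n_k},\qquad w=\sum_{k\in\mathcal K}\frac3{n_k}.$$

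Choose the sequence so that three conditions hold:

- $w\le\eta$.
- The components after $k_t$ have total mass at most $1/(t\,n_{k_t})$.
- $P$ and all components before $k_t$ are $k_t$-regular.

This is possible because each component has bounded support and bounded densities.

Fix $k\in\mathcal K$ and $n=n_k$. The probability of drawing exactly two points from each $\nu_k^j$, and none from later components, tends to $(e^{-1}/2)^3$. Mixtures of $k$-regular laws are $k$-regular, so conditionally on this event the data form a $k$-sample.

Let $G_k$ be the event that the conclusions of Lemmas 3 and 4 both hold for the first $n_k$ observations. Then, for large $k$,
$$\mathbb P(G_k)\ge e^{-3}/128-o(1)>10^{-4}.$$

Since $n_k\ge k^d/d!$ and $a>2/d$, we have $\lambda_n\le\exp(-7k^2\log^2k)=R^{-7k}$ for large $k$. The parameter from Lemma 3 is therefore admissible. On $G_k$, it follows that
$$\mathrm{CV}(\hat\theta)\le R^{-1}+n^{-\log n}\le2n^{-\log n}.$$

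Lemma 4 now shows that $|Tf_{\hat\theta}|=1$ on a set of $P$-probability $1-o(1)$. As $|f^*|\le1/2$ under $P'$,
$$\mathcal R_n(\hat\theta)-\mathcal R^*=\mathbb E_X\big(Tf_{\hat\theta}(X)-f^*(X)\big)^2\ge\frac{1-\eta}4-o(1)>\frac15 .$$
This proves (5) on $G_k$.

The event that infinitely many $G_k$ occur has positive probability and is invariant under finite permutations of the observations. By the Hewitt–Savage zero-one law, it has probability one. ∎

## H Proof of Proposition 1

Under $P$, let $X$ be uniform on $[-1,1]$. Independently, let $Y$ be uniform on $[0.05,0.1]$ with probability $3/4$, and uniform on $[-0.5,-0.4]$ otherwise. Then $\mathbb EY<-0.05$. Construct $P'$ as above, with $\eta=0.01$.

On $G_k$ with $k$ large, the selected parameter has $\mathrm{CV}\le10^{-4}$. We show that, with probability tending to one, every such parameter has excess risk at least $10^{-5}$.

With probability tending to one, at least $0.74n$ observations come from $P$ and have positive labels. By (2), at most $0.04n$ of them have $f_\theta(x_i)\le0$. Consider the gaps between consecutive points among the remaining ones, of which there are at least $0.7n$.

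The function $e^{x^2/2h^2}f_\theta(x)$ is a nonzero combination of at most $n$ real exponentials, so it has at most $n-1$ zeros. A gap in which it becomes negative contains two zeros. Hence $f_\theta\ge0$ throughout at least $0.19n$ gaps.

Count the draws from $P$ that have another such draw within $0.1/n$ to their right. This count has mean at most $0.05n$, and changes by at most two when one observation is replaced. By the bounded differences inequality, it is at most $0.06n$ with probability tending to one.

The gaps on which $f_\theta\ge0$ thus have total length at least $0.013$. On $[-1,1]\setminus[0,k_1^{-k_1}]$ we have $f^*<-0.05$, and $k_1^{-k_1}<0.001$. The excess risk is therefore at least $0.99\cdot0.006\cdot0.05^2>10^{-5}$. ∎

## I Proof of Proposition 2

Condition on the training half. By Lemma 2(c), on any validation sample the loss vectors have a cover of radius $C/n$ and size $(nL)^C$. Apply symmetrization and the maximal inequality for finitely many Rademacher sums. The expected supremum over $\theta$ of the absolute difference between validation error and risk is at most $C\sqrt{\log(nL)/n}$. This gives the oracle inequality. Its infimum tends to $\mathcal R^*$ by the last paragraph of Appendix D. ∎
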